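# An Exact Condition for the Correctness of Lloyd-Topor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifschitz and Yang showed that Γ-tightness is sufficient for the completion of a Lloyd-Topor program to describe its general stable models under first-order assumptions Γ. We give a condition that is necessary and sufficient, for every such program and every Γ, when both finite and infinite interpretations are allowed. Like Γ-tightness, it requires that Γ and the completion entail, for some $n$, an explicit first-order sentence in the signature of the program. The same construction characterizes the first-order sentences whose stable models are first-order definable. For programs without recursion through implications, the condition reduces to a bound on the number of iterations of the rules. In general, no exact condition of this form can be written with a bounded number of variables.

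## 1 Introduction

Fages [1] found a condition on positive dependencies in a logic program under which its stable models are the models of its completion. Lifschitz and Yang [2] extended that result to the operator SM of Ferraris, Lee and Lifschitz [3] and to programs in the sense of Lloyd and Topor [4], in which the body of a rule is an arbitrary first-order formula. Their main theorem asserts that

$$\Gamma\models \mathrm{SM}[\Pi]\leftrightarrow \mathrm{Comp}[\Pi] \tag{1}$$

whenever Π is Γ-tight, that is, whenever Γ and the completion rule out all chains of dependencies of some length $n$. When (1) holds, we say that the completion of Π is *correct under* Γ. In this note we determine exactly when that happens.

Other sufficient conditions are known. Lee and Meng [5] use first-order dependency graphs. Fandinno and Lifschitz [6] show that only strictly positive dependencies matter. Local tightness [7] prohibits infinite paths in the ground dependency graph for a given input. All these conditions work by excluding certain paths.

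Two examples show what they miss. Consider the program

$$\mathit{reach}(x)\leftarrow \mathit{start}(x),\qquad \mathit{reach}(y)\leftarrow \mathit{reach}(x)\land \mathit{edge}(x,y), \tag{2}$$

with *start* and *edge* extensional. Let Γ say that *edge* is symmetric and that every vertex is within distance 5 of a start vertex. Every edge creates a cycle of dependencies. Yet the completion is correct, because every true atom also has a short derivation.

Short derivations do not explain all cases either. The only model of the completion of

$$p\leftarrow (q\to p),\qquad p\leftarrow q,\qquad q\leftarrow p \tag{3}$$

is $\{p,q\}$, and it is stable. But if the antecedent $q$ is evaluated in that model, then no rule can be the first to fire.

Our main theorem covers both examples, and every other case in which (1) holds. The closest exact results concern narrower classes of programs. Among the models of the completion of a propositional normal program, the stable ones are those that are well-supported [1], or on which the program is inherently tight [8]. The Barwise-Moschovakis theorem [9] relates the first-order definability of a positive induction to its boundedness. Zhou and Zhang [10] proved that a normal program is first-order definable on arbitrary structures iff it is bounded. Zhang and Zhang [11] obtained a similar equivalence for disjunctive programs without negation, and a sufficient condition when negation is present. Our main theorem does not restrict the bodies of rules, and its corollary on definability applies to all first-order sentences.

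The method has two sources. One is signed tableaux [12], which have been used for equilibrium logic in [13]. The other is the approximation of existential second-order sentences by finite games, due to Svenonius [14] and Vaught [15], together with recursive saturation [16]. That theory supplies first-order approximations for any such sentence. The ones constructed here start from a single atom and follow the rules of the program backwards.

Sections 2 and 3 contain background material. Section 4 defines refutation formulas, and Section 5 states the main theorem. Sections 6 and 7 discuss a simpler form of the condition and an application, and Section 8 shows that some further simplifications are impossible. The remaining proofs are in Sections 9 and 10.

## 2 Review: Stable Models and Completion

Formulas are built using $\bot,\land,\lor,\to,\forall,\exists$, and $\neg F$ stands for $F\to\bot$. We fix a finite list $\mathbf p$ of *intensional* predicate constants. An *atom* is an atomic formula with an intensional predicate. The other atomic formulas, including $\bot$ and equalities, are *rigid*.

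A sentence *over* an interpretation $I$ may contain names of elements of $I$. We identify elements with their names, and ground terms with their values. By $\mathrm{At}(I)$ we denote the set of ground atoms true in $I$. For $J\subseteq\mathrm{At}(I)$, the relation $J\models_I F$ is defined recursively:

- for an atom $A$, $J\models_I A$ iff $A\in J$;
- for rigid $F$, $J\models_I F$ iff $I\models F$;
- $\land,\lor,\forall,\exists$ are treated classically;
- $J\models_I F\to G$ iff $I\models F\to G$ and, in addition, $J\not\models_I F$ or $J\models_I G$.

This relation is expressed by the formula $F^*(\mathbf u)$ of [3], with the new predicates $\mathbf u$ standing for $J$. Thus $I$ satisfies $\mathrm{SM}[F]$, or is a *stable model* of $F$, iff $I\models F$ and there is no proper subset $J$ of $\mathrm{At}(I)$ with $J\models_I F$. By induction,

$$J\models_I F\ \text{ implies }\ I\models F. \tag{4}$$

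In particular, $J\models_I\neg F$ iff $I\models\neg F$.

A *Lloyd-Topor program* Π is a finite set of rules $p(\mathbf t)\leftarrow G$, where $p$ is intensional and $G$ is a formula. It stands for the conjunction of the universal closures of the implications $G\to p(\mathbf t)$. The main theorem of [2] treats all predicates of Π as intensional; we allow extensional ones as well.

If $p(\mathbf t^i)\leftarrow G^i$ are the rules with $p$ in the head, and $\mathbf y^i$ are their free variables, let

$$D_p(\mathbf x)=\bigvee_i\exists\mathbf y^i(\mathbf x=\mathbf t^i\land G^i),$$

with $\mathbf x$ fresh. The equalities are omitted if $p$ has no arguments. The *completion* $\mathrm{Comp}[\Pi]$ is the conjunction of the sentences $\forall\mathbf x(p(\mathbf x)\leftrightarrow D_p(\mathbf x))$ over all intensional $p$. It entails Π.

A set $J\subseteq \mathrm{At}(I)$ is *closed at* a ground atom $p(\boldsymbol\xi)$ if $J\models_I D_p(\boldsymbol\xi)$ implies $p(\boldsymbol\xi)\in J$. It is *closed* if it is closed at all ground atoms. If $I\models\Pi$, then $J\models_I\Pi$ iff $J$ is closed. So *a model $I$ of Π is stable iff no proper subset of $\mathrm{At}(I)$ is closed.*

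If a model $I$ of Π satisfies $p(\boldsymbol\xi)\land\neg D_p(\boldsymbol\xi)$, then $\mathrm{At}(I)\setminus\{p(\boldsymbol\xi)\}$ is closed, by (4). Hence $\mathrm{SM}[\Pi]$ entails $\mathrm{Comp}[\Pi]$, and (1) says that every model of Γ and $\mathrm{Comp}[\Pi]$ is stable.

## 3 Review: Tightness Relative to Assumptions

An occurrence in a formula is *positive* if it lies in the antecedents of an even number of implications, and *negative* otherwise. It is *strictly positive* if that number is 0. It is *nonnegated* if it lies in no subformula $\neg F$.

A *chain* of length $n$ consists of rules $p_i(\mathbf t^i)\leftarrow G_i$ of Π $(0\le i\le n)$, with their free and bound variables renamed apart, and atoms $p_i(\mathbf s^i)$ $(1\le i\le n)$ such that $p_i(\mathbf s^i)$ has a positive nonnegated occurrence in $G_{i-1}$. Its *chain formula* is

$$\bigwedge_{i=1}^n\mathbf s^i=\mathbf t^i\land\bigwedge_{i=0}^n G_i .$$

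The program is *Γ-tight* [2] if, for some $n\geq 1$, no chain formula of length $n$ is satisfiable in a model of Γ and $\mathrm{Comp}[\Pi]$.

We also need the ground counterpart of chains, essentially as in [2, Section 8]. For a sentence $G$ over $I$, let $\mathrm{Pnn}(G)$ be the set of all ground instances of atoms with a positive nonnegated occurrence in $G$. Define $\mathrm{Nnn}(G)$ in the same way for negative nonnegated occurrences. For $A,A'\in\mathrm{At}(I)$, call $A'$ a *parent* of $A$ if some instance $A\leftarrow G$ of a rule of Π has $I\models G$ and $A'\in\mathrm{Pnn}(G)$. For each pair of predicates, the parent relation is defined by a first-order formula that does not depend on $I$.

## 4 Refutation Formulas

Fix a Lloyd-Topor program Π. A *signed formula* is an expression $+F$ or $-F$, and a *list* is a finite sequence of signed formulas. A set $J\subseteq\mathrm{At}(I)$ *realizes* a list $S$ of signed sentences over $I$ if

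- $J$ is closed,
- $J\models_I F$ for every $+F$ in $S$, and
- $J\not\models_I F$ for every $-F$ in $S$.

A model $I$ of Π is thus stable iff none of the lists $-A$ with $A\in\mathrm{At}(I)$ is realizable.

For every list $S$ we define *refutation formulas* $R_0(S),R_1(S),\dots$. Their free variables are among those of $S$. The formula $R_0(S)$ is the disjunction of

- $\neg F$, for all $+F$ in $S$;
- $F$, for all $-F$ in $S$ with $F$ rigid;
- $\mathbf s=\mathbf t$, for all pairs of signed atoms $+p(\mathbf s)$, $-p(\mathbf t)$ in $S$ (this is $\top$ if $p$ has no arguments).

The formula $R_{n+1}(S)$ is the disjunction of $R_n(S)$ and the *entries* of the members of $S$, given by the table below. Here $[\varphi]$ stands for $R_n(S,\varphi)$, $[\varphi,\psi]$ stands for $R_n(S,\varphi,\psi)$, and $z$ is a fresh variable.

| Formula | Entry for the sign $+$ | Entry for the sign $-$ |
|---|---|---|
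| rigid | none | none |
| atom $p(\mathbf t)$ | none | $[-D_p(\mathbf t)]$ |
| $F\land G$ | $[+F,+G]$ | $[-F]\land[-G]$ |
| $F\lor G$ | $[+F]\land[+G]$ | $[-F,-G]$ |
| $F\to G$ | $[-F]\land[+G]$ | $(F\to G)\land[+F,-G]$ |
| $\forall xF(x)$ | $\exists z\,[+F(z)]$ | $\forall z\,[-F(z)]$ |
| $\exists xF(x)$ | $\forall z\,[+F(z)]$ | $\exists z\,[-F(z)]$ |

Bound variables are renamed when necessary to avoid capture. Up to such renaming, the construction commutes with substituting terms for free variables. Clearly $R_n(S)$ entails $R_{n+1}(S)$.

Informally, $R_n(-A)$ says that any attempt to remove $A$ from the model can be refuted in $n$ steps. The table can also be used without a bound on the number of steps. Call a set $X$ of lists of signed sentences over $I$ *inductive* if it contains

- every $S$ such that $I\models R_0(S)$, and
- every $S$ with a member whose entry is true in $I$ when $[\dots]$ is read as "$(S,\dots)\in X$" and $z$ ranges over names.

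A list is *refutable in $I$* if it belongs to every inductive set. This gives a counterpart of Fages' well-supportedness for arbitrary bodies. ("Countable" includes finite.)

**Proposition 1.** *A countable model $I$ of a Lloyd-Topor program is stable iff $-A$ is refutable in $I$ for every $A\in\mathrm{At}(I)$.*

## 5 Main Theorem

By $\mathrm{Fnd}_n[\Pi]$ we denote the conjunction, over all intensional $p$, of the sentences

$$\forall\mathbf x\,\bigl(p(\mathbf x)\to R_n(-p(\mathbf x))\bigr).$$

We say that Π is *Γ-founded* if $\Gamma,\mathrm{Comp}[\Pi]\models\mathrm{Fnd}_n[\Pi]$ for some $n$.

**Main Theorem.** *For any Lloyd-Topor program Π and any set Γ of first-order sentences, the following conditions are equivalent:*

*(a) $\Gamma\models\mathrm{SM}[\Pi]\leftrightarrow\mathrm{Comp}[\Pi]$.*

*(b) Π is Γ-founded.*

*(c) There is an $n$ such that, in every model $I$ of Γ and $\mathrm{Comp}[\Pi]$, each $A\in\mathrm{At}(I)$ belongs to every $J\subseteq\mathrm{At}(I)$ that is closed at all atoms reachable from $A$ in at most $n$ parent steps.*

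Condition (c) shows which part of the idea of Γ-tightness is necessary. Long chains may exist, but chains of bounded length must already reach all the rules needed to justify an atom.

If the predicates $\mathbf u$ are added to the signature, then (a) can be restated as a first-order entailment by simply unfolding the definition of SM. Condition (b), like Γ-tightness, uses no new symbols. For this reason the construction also yields first-order descriptions of stable models when completion is incorrect or undefined.

**Corollary 1.** *Let $F$ be any first-order sentence and Γ any set of first-order sentences, and let $R_n$ be formed for the empty program. Among the models of Γ, the stable models of $F$ are definable by a set of first-order sentences iff, for some $n$,*

$$\Gamma\models\mathrm{SM}[F]\leftrightarrow\Bigl(F\land\bigwedge_{p\in\mathbf p}\forall\mathbf x\bigl(p(\mathbf x)\to R_n(+F,-p(\mathbf x))\bigr)\Bigr). \tag{5}$$

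This applies, in particular, to disjunctive programs with negation.

**Example 1.** In program (3), $D_p$ is $(q\to p)\lor q$ and $D_q$ is $p$. Starting with $-p$, we append $-D_p$, then the pair $-(q\to p),\,-q$, and then the pair $+q,\,-p$. The last step requires $q\to p$, which follows from the completion. The resulting list contains both $+q$ and $-q$, so the completion entails $R_3(-p)$. Starting with $-q$ takes one more step. Hence (3) is ∅-founded, with $n=4$.

## 6 Programs without Recursive Implications

Refutation formulas keep track of many atoms at once. For a large class of programs this is unnecessary.

Define the *stage formulas* $p^n(\mathbf x)$ as follows: $p^0(\mathbf x)$ is $\bot$, and $p^{n+1}(\mathbf x)$ is obtained from $D_p(\mathbf x)$ by replacing each strictly positive occurrence of an atom $q(\mathbf t)$ with $q^n(\mathbf t)$. Given a model $I$ of Π, we write $L_n$ for the set of atoms $p(\boldsymbol\xi)$ with $I\models p^n(\boldsymbol\xi)$. By induction, $L_n\subseteq L_{n+1}\subseteq\mathrm{At}(I)$. Call Π *Γ-bounded* if, for some $n$ and all intensional $p$,

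$$\Gamma,\mathrm{Comp}[\Pi]\models\forall\mathbf x(p(\mathbf x)\to p^n(\mathbf x)).$$

Consider the graph on the intensional predicates with an edge from $p$ to $q$ whenever $q$ occurs strictly positively in $D_p$, as in [6]. A *component* is a strongly connected component of this graph. A strictly positive occurrence of $G\to H$ in $D_p$ is *recursive* if each of the formulas $G$ and $H$ has a strictly positive occurrence of a predicate from the component of $p$.

Negations are never recursive. Neither are implications whose antecedents contain no atoms. The implication $q\to p$ in (3) is recursive.

**Proposition 2.** *Let Π be a Lloyd-Topor program and Γ a set of first-order sentences.*

*(i) If Π is Γ-tight, then it is Γ-bounded, with the same $n$.*

*(ii) If Π is Γ-bounded, then its completion is correct under Γ.*

*(iii) If Π has no recursive implications, then the converse of (ii) holds.*

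Parts (i) and (ii) imply the main theorem of [2]. Part (iii) is a theorem of the Barwise-Moschovakis type [9], and for normal programs it is close to the result of [10]. Its hypothesis cannot be dropped: all stage formulas of (3) are false in the model $\{p,q\}$.

**Example 2.** Let Π be (2), and let Γ be any set of sentences about *start* and *edge* that includes the symmetry of *edge*. The largest extent of *reach* allowed by the completion consists of the start vertices and the vertices incident to an edge. The formula $\mathit{reach}^{n+1}(x)$ says that $x$ is within distance $n$ of a start vertex. So the completion is correct under Γ iff, for some $n$, Γ entails that every vertex incident to an edge is within distance $n$ of a start vertex. By contrast, Π is Γ-tight only if Γ entails that there are no edges.

## 7 A Larger Example

We modify the domain of moving objects from [2, Section 6] by allowing objects to be coupled, like the cars of a train. The only intensional predicate is *at*, and the constants $\hat0,\dots,\hat k$ denote time steps. The rules are

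$$\begin{aligned}
\mathit{at}(x,y,\hat 0)&\leftarrow \mathit{object}(x)\land \mathit{place}(y)\land\neg\neg\mathit{at}(x,y,\hat 0),\\
\mathit{at}(x,y,u)&\leftarrow \mathit{move}(x,y,z)\land \mathit{next}(z,u),\\
\mathit{at}(x,y,u)&\leftarrow \mathit{at}(x,y,z)\land \mathit{next}(z,u)\land\neg\neg\mathit{at}(x,y,u),\\
\mathit{at}(x,y,u)&\leftarrow \mathit{coupled}(x,x')\land \mathit{at}(x',y,u).
\end{aligned}\tag{6}$$

Fix a number $d$, and let Γ express the following assumptions.

1. The constants $\hat i$ are distinct, and *next* holds exactly for the pairs $(\hat i,\widehat{i+1})$.
2. If $\mathit{at}(x,y,u)$, then $x$ is an object, $y$ is a place, and $u$ is one of the $\hat i$.
3. An object is in at most one place at each step.
4. For each $i<k$, if $x$ is coupled to something, then a path of at most $d$ couplings leads from $x$ to some $x'$ with $\exists y\,\mathit{move}(x',y,\hat i)$.

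The last assumption says that every car is near an engine that is told where to be next.

The program is not Γ-tight. Take a model with one place and two objects, coupled to each other and moved to that place at every step. Its parent relation has a cycle, so chain formulas of all lengths are satisfiable in it.

**Proposition 3.** *The completion of (6) is correct under assumptions 1–4.*

**Proof.** We check Γ-boundedness with $n=\max(k,d)+1$. Let $A=\mathit{at}(x,y,\hat i)$ be true in a model of Γ and the completion. If $i=0$, then $A\in L_1$ by the first rule.

Suppose that $i>0$ and $x$ is coupled to something. Assumption 4 gives $x'$ and $y'$ with $\mathit{move}(x',y',\widehat{i-1})$. By the second rule, $\mathit{at}(x',y',\hat i)\in L_1$. By the fourth, $\mathit{at}(x,y',\hat i)\in L_{d+1}$. This atom is therefore true, so $y'=y$ and $A\in L_{d+1}$.

If $x$ is coupled to nothing, then $A\in L_{i+1}$ by induction on $i$. Indeed, for $i>0$ the completion shows that $A$ is supported by the second or the third rule. ∎

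## 8 Limits of Simplification

Call a set Φ of first-order sentences in the signature of Π a *criterion for* Π if, for every finite Γ, condition (1) holds iff Γ and $\mathrm{Comp}[\Pi]$ entail some member of Φ. By the main theorem, the sentences $\mathrm{Fnd}_n[\Pi]$ always form a criterion.

The number of variables in them can grow with $n$. Stage formulas, like any iterates of fixed first-order formulas, can be written with a fixed supply of variables by reusing them. The next proposition shows that no improved definition of stages of this kind could give a criterion for all programs. It combines the saturation technique of [17] with the familiar failure of finite-variable logics to express parity.

**Proposition 4.** *There is a Lloyd-Topor program with two rules that has no criterion with a bounded number of variables.*

**Proof.** Let Π consist of $p(x,y)\leftarrow s$ and $s\leftarrow(M\to s)$, where $M$ is

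$$\forall x\exists y\,\bigl(x\ne y\land p(x,y)\land p(y,x)\land\forall z(p(x,z)\land z\neq y\to s)\bigr).$$

Let $I_m$ be the interpretation with $m$ elements in which all atoms are true. It satisfies the completion. A closed set containing $s$ contains all atoms. A set $J$ not containing $s$ is closed iff $J\models_{I_m}M$, that is, iff its atoms form the graph of an involution without fixed points. Hence $I_m$ is stable iff $m$ is odd. Let $\Gamma_m$ be a finite set describing $I_m$ up to isomorphism.

Suppose that Φ is a criterion whose members have at most $v$ variables each, and take an odd $m\ge v$. The completion is correct under $\Gamma_m$, so some member of Φ is true in $I_m$.

Now consider assignments to $v$ variables in $I_m$ and in $I_{m+1}$ that satisfy the same equalities. By induction, they satisfy the same formulas in these variables. In the quantifier step we use the fact that each universe has an element different from the values of the other $v-1$ variables.

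So the same member of Φ is true in $I_{m+1}$, and is entailed by $\Gamma_{m+1}$. But the completion is not correct under $\Gamma_{m+1}$, a contradiction. ∎

An exact condition cannot be decidable either, even for very simple programs. The proof below follows the pattern of undecidability proofs for Datalog boundedness [18].

**Proposition 5.** *Consider programs without object or function constants, with one binary extensional predicate, whose bodies are possibly empty conjunctions of atomic formulas. The set of ∅-founded programs of this kind is $\Sigma^0_1$-complete. No computable function of such a program bounds the least $n$ witnessing its ∅-foundedness.*

**Proof.** The set is recursively enumerable by its definition. For hardness we use the halting problem for two-counter machines started with empty counters [19]. Let the states be $0,\dots,m$, with 0 initial and $m$ halting. The program has an extensional predicate $e$, the facts $q_m(t,z,x,y)$ and $r(t,z,z)$, and the rule

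$$r(t,z,x)\leftarrow e(t,t')\land e(x',x)\land r(t',z,x').$$

If state $i$ increments the first counter and goes to $j$, we include

$$q_i(t,z,x,y)\leftarrow e(t,t')\land e(x,x')\land q_j(t',z,x',y).$$

If state $i$ goes to $j$ when the first counter is zero, and otherwise decrements it and goes to $l$, we include

$$\begin{aligned}
q_i(t,z,z,y)&\leftarrow e(t,t')\land q_j(t',z,z,y),\\
q_i(t,z,x,y)&\leftarrow e(t,t')\land e(x',x)\land r(t',z,x')\land q_l(t',z,x',y).
\end{aligned}$$

The second counter is treated symmetrically. Finally, for every intensional $p$ we include

$$p(t,\mathbf v)\leftarrow e(t,t')\land q_0(t',t',t',t'), \tag{7}$$

where $\mathbf v$ are distinct fresh variables. Let $N$ be the interpretation on the natural numbers in which $e$ is the successor relation and all atoms are true. Because of (7), it satisfies the completion.

*Suppose that the machine does not halt.* Let $J$ consist of

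- the atoms $r(t,z,x)$ with $z\le x$, and
- the atoms $q_i(t,z,x,y)$ such that $x<z$, or $y<z$, or the machine halts from the configuration $(i,x-z,y-z)$.

No atom $q_0(t',t',t',t')$ is in $J$, so $J$ is a proper subset of $\mathrm{At}(N)$ and is closed under (7). It is closed under the facts and the rule for $r$. In the remaining rules, a head with a counter argument below $z$ is in $J$ by definition. Otherwise an instance whose body holds in $J$ represents a step of the machine to a configuration from which it halts; in a decrement, the atom $r(t',z,x')$ ensures that $x>z$. So the head is in $J$ again. Thus $N$ is not stable.

*Suppose that the machine halts,* with the run $(i_s,a_s,b_s)$, $0\le s\le h$. Let $I$ satisfy the completion, let $J$ be closed, and assume that $A\in\mathrm{At}(I)\setminus J$. Let $\tau_0$ be the first argument of $A$.

Some rule instance with head $A$ has a true body. Since $J$ is closed, that body contains an atom of $\mathrm{At}(I)\setminus J$. Its first argument $\tau_1$ satisfies $e(\tau_0,\tau_1)$. Repeating this step gives an infinite $e$-walk $\tau_0,\tau_1,\dots$. Put $\sigma_a=\tau_{a+1}$.

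By induction on $a$, $r(\sigma_s,\sigma_0,\sigma_a)\in J$ for all $s$ and $a$. By downward induction on $s\le h$, $q_{i_s}(\sigma_s,\sigma_0,\sigma_{a_s},\sigma_{b_s})\in J$. For $s=0$ this is $q_0(\tau_1,\tau_1,\tau_1,\tau_1)$, so $A\in J$ by (7), a contradiction. Thus $I$ is stable.

By the main theorem, the program is ∅-founded iff the machine halts.

Suppose, finally, that $f$ is a computable bound on $n$. If the machine halts, then $N\models\mathrm{Fnd}_{f(\Pi)}[\Pi]$. If it does not, then $N$ is not stable, so this sentence is false in $N$ by Lemma 1 below. Since the first-order theory of successor is decidable, the halting problem would be decidable. ∎

## 9 Review: Recursively Saturated Models

An interpretation $I$ of a finite signature is *recursively saturated* if every decidable set of formulas in one free variable, containing finitely many names in total, is satisfied by an element of $I$ whenever each of its finite subsets is. Finite interpretations have this property. We use the following theorem ([16]; see also [20, Section 2.4]):

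*Every satisfiable set of sentences of a finite signature has a countable recursively saturated model.*

Recursive saturation will be applied in this form.

**(RS)** Let $F_0(z),F_1(z),\dots$ be a computable sequence of formulas, containing finitely many names in total, that define increasing subsets of a recursively saturated $I$. If every element satisfies some $F_n$, then $I\models\forall zF_n(z)$ for some $n$.

To see this, apply the definition to the formulas $\neg F_n(z)$. Their set becomes decidable if the $n$-th formula is replaced by the conjunction of $n+1$ copies of itself.

## 10 Proofs

### 10.1 Refutability and realizability

In Lemmas 1–3, $S$ is a list of signed sentences over $I$.

**Lemma 1.** *If $I\models R_n(S)$, then $S$ is refutable in $I$. If $S$ is refutable in $I$, then it is not realizable.*

**Proof.** The first claim follows by induction on $n$, because every entry is monotone in its bracketed parts.

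For the second, we show that the unrealizable lists form an inductive set. Let $J$ realize $S$. By (4) and the atomic clauses of $\models_I$, every disjunct of $R_0(S)$ is false. It remains to check that every entry is false when $[\dots]$ is read as "$(S,\dots)$ is unrealizable".

- If $-p(\mathbf t)$ is in $S$, then $J$ realizes $(S,-D_p(\mathbf t))$, because $J$ is closed.
- If $+(F\to G)$ is in $S$, then $J$ realizes $(S,-F)$ or $(S,+G)$.
- If $-(F\to G)$ is in $S$ and $I\models F\to G$, then $J$ realizes $(S,+F,-G)$.
- For $+(F\land G)$, $-(F\lor G)$, $+\forall xF$ and $-\exists xF$, the set $J$ realizes every extension mentioned in the entry.
- For $-(F\land G)$, $+(F\lor G)$, $-\forall xF$ and $+\exists xF$, it realizes at least one of them.

In each case the entry is false. ∎

**Lemma 2.** *If $I$ is a countable model of Π and $S$ is not refutable in $I$, then $S$ is realizable.*

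**Proof.** Choose an inductive set $X$ that does not contain $S$. A *task* is a pair $(\varphi,\xi)$, where $\xi$ is an element of $I$ and $\varphi$ is a signed sentence built from names and the symbols of Π and $S$. There are countably many tasks. Enumerate them so that each appears infinitely often.

We construct lists $S=S_0,S_1,\dots$ outside $X$, each extending the previous one. Let $(\varphi,\xi)$ be the $i$-th task. If $\varphi$ is not in $S_i$ or has no entry, put $S_{i+1}=S_i$. Otherwise the entry of $\varphi$, read in terms of $X$, is false, because $S_i\notin X$. We can therefore extend $S_i$ as follows and remain outside $X$.

- For $-p(\mathbf t)$, $+(F\land G)$ and $-(F\lor G)$, append the contents of the bracket.
- For $-(F\land G)$, $+(F\lor G)$ and $+(F\to G)$, append the contents of a suitable one of the two brackets.
- For $-(F\to G)$, append $+F,-G$ if $I\models F\to G$, and nothing otherwise.
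- For $+\forall xF(x)$ and $-\exists xF(x)$, append $F(\xi)$ with the same sign.
- For $-\forall xF(x)$ and $+\exists xF(x)$, append $F(\eta)$ with the same sign, for a suitable $\eta$.

Let $T$ be the set of members of all the lists $S_i$. Every $R_0(S_i)$ is false in $I$, so:

1. if $+F\in T$, then $I\models F$;
2. if $-F\in T$ and $F$ is rigid, then $I\not\models F$;
3. if the signed atoms $+p(\mathbf s)$ and $-p(\mathbf t)$ are in $T$, then $\mathbf s$ and $\mathbf t$ have different values.

Let $J$ be obtained from $\mathrm{At}(I)$ by removing all atoms $A$ with $-A\in T$. We claim that

$$+F\in T\text{ implies }J\models_I F,\qquad -F\in T\text{ implies }J\not\models_I F. \tag{8}$$

The proof is by induction on the number of binary connectives and quantifiers in $F$. For atomic formulas, use properties 1–3 and the definition of $J$.

Every task $(\varphi,\xi)$ with $\varphi\in T$ is handled after $\varphi$ has appeared. This gives the cases of $\land,\lor,\forall,\exists$.

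If $+(F\to G)\in T$, then $I\models F\to G$ by property 1, and $T$ contains $-F$ or $+G$. Hence $J\models_I F\to G$. If $-(F\to G)\in T$, then either $I\not\models F\to G$ or $T$ contains both $+F$ and $-G$. In either case $J\not\models_I F\to G$. This proves (8).

It remains to show that $J$ is closed. Let $J\models_I D_p(\boldsymbol\xi)$. By (4) and $I\models\Pi$, we have $p(\boldsymbol\xi)\in\mathrm{At}(I)$. If this atom had been removed, then $T$ would contain $-p(\mathbf t)$ for some $\mathbf t$ with value $\boldsymbol\xi$. It would then contain $-D_p(\mathbf t)$, contrary to (8). ∎

Proposition 1 follows from Lemmas 1 and 2.

**Lemma 3.** *If $I$ is recursively saturated and $S$ is refutable in $I$, then $I\models R_n(S)$ for some $n$.*

**Proof.** Let $X$ be the set of lists $S'$ such that $I\models R_n(S')$ for some $n$. It suffices to show that $X$ is inductive. The clause about $R_0$ is clear.

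Suppose that the entry of a member of $S'$ is true when read in terms of $X$. We find one $n$ for which it is true when read in terms of $R_n$; then $I\models R_{n+1}(S')$.

For atoms and propositional connectives, the entry has at most two brackets, and we take the larger index. For $\exists z[\dots]$, we take the index for a witness. For $\forall z[\pm F(z)]$, we apply (RS) to the formulas $R_n(S',\pm F(z))$. ∎

**Lemma 4.** *Let Δ be a set of first-order sentences that entails Π, and let $S$ be a list of signed sentences without names. Then $S$ is unrealizable in every model of Δ iff $\Delta\models R_n(S)$ for some $n$.*

**Proof.** The implication from right to left follows from Lemma 1.

For the converse, treat $\mathbf u$ as new predicate constants. The statement that $\mathbf u$ represents a subset of $\mathrm{At}(I)$ realizing $S$ is a first-order sentence, and it is inconsistent with Δ. By compactness, it is inconsistent with a finite $\Delta_0\subseteq\Delta$. We may now restrict the signature to $\mathbf p$ and the finitely many symbols of $\Delta_0$, Π and $S$.

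Suppose that $\Delta_0\cup\{\Pi\}\cup\{\neg R_n(S):n\ge0\}$ is satisfiable. Then it has a countable recursively saturated model $I$. By Lemma 3, $S$ is not refutable in $I$. By Lemma 2, it is realizable, contrary to the choice of $\Delta_0$.

So the set is unsatisfiable. By compactness, and since $R_n(S)$ entails $R_{n+1}(S)$, we get $\Delta_0,\Pi\models R_n(S)$ for some $n$. ∎

### 10.2 The main theorem and its corollary

**Lemma 5.** *Let $J\subseteq J'\subseteq\mathrm{At}(I)$, and let $G$ be a sentence over $I$.*

*(i) If $J'\setminus J$ is disjoint from $\mathrm{Pnn}(G)$ and $J'\models_I G$, then $J\models_I G$.*

*(ii) If $J'\setminus J$ is disjoint from $\mathrm{Nnn}(G)$ and $J\models_I G$, then $J'\models_I G$.*

**Proof.** This is a standard property of reducts, proved by simultaneous induction. Only the case $G=G_1\to G_2$ needs comment. If $G_2$ is $\bot$, then both $J\models_I G$ and $J'\models_I G$ mean $I\models G$.

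Otherwise $\mathrm{Pnn}(G)=\mathrm{Nnn}(G_1)\cup\mathrm{Pnn}(G_2)$. Under the assumptions of (i) we have $I\models G$, and $J\models_I G_1$ gives in turn $J'\models_I G_1$, $J'\models_I G_2$ and $J\models_I G_2$. Part (ii) is symmetric. ∎

**Proof of the Main Theorem.** *(a) ⇔ (b).* For each intensional $p$, take a tuple $\mathbf c$ of new object constants. Condition (a) says that, for every $p$, the list $-p(\mathbf c)$ is unrealizable in all models of $\Gamma\cup\{\mathrm{Comp}[\Pi],p(\mathbf c)\}$. By Lemma 4, this holds iff for every $p$ there is an $n$ with

$$\Gamma,\mathrm{Comp}[\Pi]\models p(\mathbf c)\to R_n(-p(\mathbf c)).$$

Since the constants are new and $\mathbf p$ is finite, this is equivalent to (b).

*(c) ⇒ (a).* Under (c), a closed set contains all of $\mathrm{At}(I)$.

*(a) ⇒ (c).* Suppose that (c) fails. A counterexample for $n$ is also a counterexample for smaller numbers, so a single predicate $p$ provides counterexamples for all $n$. For each $n$, the following statement is first-order:

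> $p(\mathbf c)$ holds, and $\mathbf u$ represents a subset of $\mathrm{At}(I)$ that omits $p(\mathbf c)$ and is closed at all atoms reachable from $p(\mathbf c)$ in at most $n$ parent steps.

By compactness, these statements hold together in a model $I$ of Γ and $\mathrm{Comp}[\Pi]$. So we have $A\in\mathrm{At}(I)$ and $J\subseteq\mathrm{At}(I)\setminus\{A\}$ such that $J$ is closed at every member of the set $B$ of atoms reachable from $A$.

Put $J'=J\cup(\mathrm{At}(I)\setminus B)$. Since $A\in B$, we have $A\notin J'$. We show that $J'$ is closed, which contradicts (a).

Let $A'\leftarrow G$ be a rule instance with $J'\models_I G$. Then $I\models G$ and $A'\in\mathrm{At}(I)$. If $A'\notin B$, then $A'\in J'$. If $A'\in B$, then all members of $\mathrm{Pnn}(G)\cap\mathrm{At}(I)$ are parents of $A'$ and lie in $B$. By Lemma 5(i), $J\models_I G$. Hence $A'\in J\subseteq J'$. ∎

**Proof of Corollary 1.** For the empty program, every set is closed. So a model $I$ of $F$ is stable iff no list $(+F,-A)$ with $A\in\mathrm{At}(I)$ is realizable. By Lemma 1, the right-hand side of the equivalence in (5) entails $\mathrm{SM}[F]$, for every $n$.

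Suppose that Δ defines the stable models of $F$ among the models of Γ. For each $p$, apply Lemma 4 to $\Gamma\cup\Delta\cup\{p(\mathbf c)\}$ and the list $(+F,-p(\mathbf c))$, with $\mathbf c$ new. It follows that $\Gamma\cup\Delta$ entails that right-hand side for some $n$, which gives (5). The converse is immediate. ∎

### 10.3 Proof of Proposition 2

Let $I\models\Pi$ and $J\subseteq\mathrm{At}(I)$. Write $J\Vdash F$ if $F$ is true when its strictly positive occurrences of atoms are evaluated in $J$, and everything else in $I$. Thus $J\Vdash G\to H$ iff $I\not\models G$ or $J\Vdash H$.

This relation is monotone in $J$, and $\mathrm{At}(I)\Vdash F$ iff $I\models F$. Also, $p(\boldsymbol\xi)\in L_{n+1}$ iff $L_n\Vdash D_p(\boldsymbol\xi)$. We need one more fact, a variant of [6, Lemma 1]:

$$J\Vdash F\ \text{ implies }\ J\models_I F. \tag{9}$$

It is proved by induction, and only $F=G\to H$ needs attention. If $I\not\models G$, then $J\not\models_I G$ by (4). If $J\Vdash H$, then $J\models_I H$, and hence $I\models H$. In both cases $J\models_I G\to H$.

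*(i)* Suppose that $I$ is a model of Γ and $\mathrm{Comp}[\Pi]$, and that $A_0\in\mathrm{At}(I)\setminus L_n$. By the completion, there is a rule instance $A_0\leftarrow G_0$ with $I\models G_0$. We have $\mathrm{At}(I)\Vdash G_0$ but not $L_{n-1}\Vdash G_0$. So some instance $A_1$ of a strictly positive atom of $G_0$ belongs to $\mathrm{At}(I)\setminus L_{n-1}$.

Continuing, we get rule instances $A_i\leftarrow G_i$ with true bodies for $0\le i\le n$. Strictly positive occurrences are positive and nonnegated, so these rules form a chain once all free and bound variables are renamed to be distinct. The values used in the instances and in $A_1,\dots,A_n$ satisfy its chain formula. This is impossible if $n$ witnesses Γ-tightness.

*(ii)* By (9), monotonicity and induction on $n$, every closed set contains $L_n$. So $I$ is stable whenever $L_n=\mathrm{At}(I)$.

*(iii)* Suppose that the completion is correct under Γ. By compactness, as in Lemma 4, it is correct under a finite $\Gamma_0\subseteq\Gamma$, and we may take the signature to be finite. Suppose that Π is not $\Gamma_0$-bounded. Then, by compactness, for some $p$ and new constants $\mathbf c$ the set

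$$\Gamma_0\cup\{\mathrm{Comp}[\Pi],\,p(\mathbf c)\}\cup\{\neg p^n(\mathbf c):n\ge0\}$$

is satisfiable. Let $I$ be a recursively saturated model of it, and let $L=\bigcup_nL_n$. Then $L\ne\mathrm{At}(I)$.

If $L\Vdash F$, then $L_n\Vdash F$ for some $n$. This follows by induction on $F$. The case of $\forall$ uses (RS), which applies because $L_n\Vdash F(z)$ is expressed by a formula computable from $n$. The other cases use only the fact that the sets $L_n$ increase. Consequently,

$$L\Vdash D_q(\boldsymbol\xi)\ \text{ implies }\ q(\boldsymbol\xi)\in L. \tag{10}$$

Among the components containing the predicate of an atom in $\mathrm{At}(I)\setminus L$, choose a component $K$ from which no other such component is reachable. Let $J$ be obtained from $\mathrm{At}(I)$ by removing the atoms outside $L$ whose predicates are in $K$. Then $J$ is a proper subset of $\mathrm{At}(I)$. We will show that it is closed, contrary to the stability of $I$.

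If no predicate of $K$ occurs strictly positively in $F$, then $J\Vdash F$ iff $I\models F$. By (9) and (4), both are then equivalent to $J\models_I F$.

Next, let $q\in K$. We claim that $J\models_I F$ implies $J\Vdash F$ for every ground instance $F$ of a strictly positive subformula of $D_q$. In the induction, again only $F=G\to H$ needs attention. Assume $J\models_I G\to H$ and $I\models G$, so that $I\models H$. We must show $J\Vdash H$. The implication is not recursive, so there are two cases.

- No predicate of $K$ occurs strictly positively in $H$. Then $J\Vdash H$ follows from $I\models H$.
- No predicate of $K$ occurs strictly positively in $G$. Then $J\models_I G$, so $J\models_I H$, and $J\Vdash H$ by the induction hypothesis.

Finally, let $q$ be any intensional predicate, and let $J\models_I D_q(\boldsymbol\xi)$. Then $q(\boldsymbol\xi)\in\mathrm{At}(I)$. If $q\notin K$, this atom is in $J$. If $q\in K$, the claim gives $J\Vdash D_q(\boldsymbol\xi)$. By the choice of $K$, the sets $J$ and $L$ agree on all predicates that occur strictly positively in $D_q$. So $L\Vdash D_q(\boldsymbol\xi)$, and $q(\boldsymbol\xi)\in L\subseteq J$ by (10).

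Thus Π is $\Gamma_0$-bounded, and hence Γ-bounded. ∎

## 11 Conclusion

Replacing Γ-tightness with Γ-foundedness turns the theorem of Lifschitz and Yang into an equivalence. Every other sufficient condition for (1) therefore implies Γ-foundedness. For programs without recursive implications the simpler stage formulas suffice, and Proposition 4 explains why they cannot suffice in general.

The uniform bound $n$ comes from compactness. The necessity statements concern all models of a first-order theory, as in [2], and we do not claim such a bound when only finite or Herbrand interpretations are considered. For those interpretations, in a countable signature, Proposition 1 characterizes stability without a bound.
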